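# Which Preference Losses Generalize Best Under Noisy Feedback?

Claude

*Autonomous unpublished manuscript*

## Abstract

Im and Li (2026) bound the risk of generalized preference optimization (GPO) under noisy feedback by showing that the decision boundary stays near the direction of the first gradient step. All losses share this direction, so their bound does not tell losses apart. We ask whether the rest of training can help. In their von Mises–Fisher model, with concentration $\gamma$ and flip rate $\epsilon$, the answer is governed by the curvature of the loss $f$ at zero margin.

To reach their risk level, every convex GPO loss needs on the order of $\gamma^{-2}(1-2\epsilon)^{-2}$ samples, however long it is trained. So does every smooth loss with $f''(0)>0$ over a long finite horizon. For every smooth loss with $f''(0)<0$, this product becomes the sum $\gamma^{-2}+(1-2\epsilon)^{-2}$, up to a squared logarithm. Reversing the curvature of IPO attains the sum without the logarithm, and no learner does better. The results hold for both mislabeled and uncertain feedback. They also show that the default parameter of Dr. DPO lies exactly on the boundary between the two behaviors.

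## 1 Introduction

Language models are aligned on pairwise preferences, and many recorded preferences are wrong. DPO (Rafailov et al., 2023), IPO (Azar et al., 2023) and SLiC (Zhao et al., 2023) learn from such data by applying different scalar losses to the same reward margin. They belong to the GPO family of Tang et al. (2024).

Im and Li (2026) give one generalization guarantee for this whole family. They conclude that robustness is expensive when embeddings are weakly concentrated, with a sample size growing like $\gamma^{-2}(1-2\epsilon)^{-2}$. That rate is read off a sufficient condition, and their proof counts any movement of the boundary as an error. It remains open whether the cost comes from the data, the loss or the analysis. We therefore ask:

> ***Can preference optimization improve on its own first step, and which losses do?***

Our contributions are as follows.

1. **A product law.** The multiplicative cost is necessary for every convex GPO loss, at every training time, whether the sample size is below or above the dimension. Over a finite horizon it is also necessary for nonconvex losses with $f''(0)>0$ (Theorem 3.1).
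2. **A sum law.** Gradient flow on any smooth loss with $f''(0)<0$ pays an additive cost, up to logarithms. It needs no sample selection and no knowledge of the noise rate. A concave quadratic loss is minimax optimal in order (Theorems 3.2 and 3.3).
3. **A threshold for robust objectives.** Dr. DPO obeys the sum law when its parameter satisfies $\beta'<1$. For $\beta'\ge1$ and antipodal clusters, it does not improve on its first step in the high-dimensional limit (Section 4).

## 2 Preliminaries on Preference Optimization

We use the last-layer setting of Im and Li. A prompt has a unit embedding $x\in\mathbb R^d$, and a label $\tilde y\in\{\pm1\}$ records which of two response tokens was preferred. The reward margin of this preference is $\tilde y\,w\cdot x$, where $w$ is $\beta$ times the change in the difference of the two unembedding rows.

**Generalized preference optimization.** Write $v_i=\tilde y_ix_i$ and $\operatorname{avg}=\frac1N\sum_{i=1}^N$. GPO minimizes $\mathcal L(w)=\operatorname{avg}f(v_i\cdot w)$, where $f'(0)<0$. We absorb $\beta$, the learning rate and the scale of $f$ into the unit of time. Gradient flow is then

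$$\dot w_t=\operatorname{avg}\psi(v_i\cdot w_t)\,v_i,\qquad w_0=0,\qquad \psi=-f',\quad\psi(0)=1. \tag{1}$$

For nondifferentiable convex $f$, (1) denotes the subgradient flow. The **first step** is $b=\operatorname{avg}v_i$, and $w_t/t\to b$ as $t\downarrow0$. Im and Li's guarantee covers times $t=O(1)$.

**Definition 2.1 (Loss classes).** We call $f$ *smooth* if it is $C^2$ with bounded second derivative. By a *convex loss* we mean a convex $f$ that is differentiable at $0$ and whose subgradients at $r$ are $O(1+|r|)$.

DPO and IPO belong to both classes and have $f''(0)>0$. SLiC is a convex loss. The smooth loss $f(r)=-(r+\frac12)^2$ will be called **mirrored IPO**. It satisfies Im and Li's conditions on $f$.

## 3 When Does Training Improve on the First Step?

### 3.1 Models of Noisy Feedback

**Preference data distribution.** Fix orthonormal vectors $e_1,e_2$ and put

$$\mu_\pm=\pm\sin\phi\,e_1+\cos\phi\,e_2,\qquad \pi/3\le\phi\le\pi/2.$$

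This range contains the angles in Im and Li's theorem, which requires $\cos\phi<1/5$, and those in their synthetic experiments.

Half of the clean labels $y_i$ are $+1$ and half are $-1$. The embeddings are independent, with von Mises–Fisher density proportional to $e^{\kappa\mu_{y_i}\cdot x}$ on the sphere. Here $\kappa=\gamma d/2$ and $0<\gamma\le1$. The cluster means are $m\mu_\pm$, with $\gamma/3\le m\le\gamma/2$.

Both noise models are described by a *reliability* $\eta\in(0,1]$.

- **$\epsilon$-mislabeled data.** Labels are flipped independently with probability $\epsilon<1/2$. We set $\eta=1-2\epsilon$.
- **$\omega$-uncertain data.** Independently, $\tilde y_i=1$ with probability $\sigma(\kappa(\mu_+-\mu_-)\cdot x_i/\omega)$, where $\sigma$ is the sigmoid. We set $\eta=\tanh(\kappa m\sin^2\phi/\omega)$.

**Population risk.** The risk $\mathcal R(w)$ is the probability that $y\,w\cdot x\le0$ on a fresh clean sample. Define the *alignment* $a(w)$ and two scales by

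$$a(w)=\min_\pm\frac{\pm\mu_\pm\cdot w}{|w|},\qquad s=\gamma\sqrt d,\qquad n=\min(N,d).$$

The best possible alignment is $\sin\phi$. Alignment determines the risk exponent up to a constant factor (Lemma A.1):

$$\mathcal R(w)\ge\tfrac18e^{-s^2a(w)^2/4},\qquad\text{and}\qquad \mathcal R(w)\le e^{-s^2a(w)^2/(4(2+\gamma))}\ \text{ if }a(w)\ge0. \tag{2}$$

**Conventions.** Positive constants $c,C$ depend at most on $f$ and may change between occurrences. We assume throughout that $N\ge C_0$ and $s^2\ge C_0\log N$, for a sufficiently large $C_0=C_0(f)$. For a given $\delta\in(0,1)$, *with high probability* means with probability at least $1-C(\delta+1/n)$.

### 3.2 Analyzing Generalization via Curvature

The following heuristic motivates the theorems. While margins are small, (1) is approximately

$$\dot w=b-f''(0)\,\hat\Sigma w,\qquad \hat\Sigma=\operatorname{avg}x_ix_i^\top.$$

The first step $b$ carries a signal of size $\eta\gamma$ and sampling error of size $N^{-1/2}$. Comparing the two gives the product $\gamma^{-2}\eta^{-2}$.

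The matrix $\hat\Sigma$ contains no labels, so noise cannot corrupt it. Its leading eigenvector is close to $e_1$ once $N\gg\gamma^{-2}$. Positive curvature damps this direction. Negative curvature amplifies it, and the labels then only have to choose its sign, which takes about $\eta^{-2}$ samples.

### 3.3 Generalization Guarantees

Let

$$A=\gamma\left(\eta\sqrt N+\sqrt{\log(2/\delta)}\right).$$

All statements in this section hold under either noise model.

**Theorem 3.1 (Product law).**

(i) *Let $f$ be smooth with $f''(0)>0$. With high probability, $|a(w_t)|\le CA$ simultaneously for all $0<t\le cn$.*

(ii) *Let $f$ be a convex loss. Put $\Lambda=1$ if $f$ is also smooth with $f''(0)>0$, and $\Lambda=\sqrt{\log N}$ otherwise. For each $t>0$, with high probability,*

$$|a(w_t)|\le C\min\left\{A+\sqrt{\Lambda/s},\ \ A\log(2+t)+\Lambda/s\right\}.$$

(iii) *If $\eta^2N\ge C\log(2/\delta)$, then with high probability $a(b)\ge c\min\{1,\gamma\eta\sqrt N\}$. If also $\gamma^2\eta^2N\ge C$, then $a(b)\ge\sin\phi-0.03$.*

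**Theorem 3.2 (Sum law).** *Assume $\eta^2N\ge C\log(2/\delta)$.*

(i) *Let $f$ be smooth with $f''(0)<0$. There is a constant $\theta=\theta(f)>0$ such that the following holds with high probability when $N\ge C\gamma^{-2}\log^2(2/\eta)$. The norm $|w_t|$ first reaches $\theta/\gamma$ at a time $t_*\le C\gamma^{-2}\log(2/\eta)$, and*

$$a(w_{t_*})\ge\sin\phi-0.03.$$

(ii) *Let $f$ be mirrored IPO and let $N\ge C/(\gamma^4d)$. With high probability, for all $t\ge C\gamma^{-2}\log(2/\eta)$,*

$$a(w_t)\ge c\min\{1,\gamma\sqrt N\}.$$

*If also $N\ge C\gamma^{-2}$, then $a(w_t)\ge\sin\phi-0.03$ at these times.*

A *learner* receives the pairs $(x_i,\tilde y_i)$ in random order and outputs any classifier. It may know every parameter except $e_1,e_2$. It *reaches exponent $k$* if, for every choice of $e_1,e_2$, its risk is at most $e^{-k}$ with probability at least $3/4$.

**Theorem 3.3 (Optimality).** *If a learner reaches exponent $k\ge C$, then $N\ge c\,(\eta^{-2}+k/(\gamma^4d))$.*

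**Corollary 3.4 (Sample complexity).** *To reach exponent $k\ge C$, the condition*

$$N\ge\frac c{\eta^2}\left(1+\frac k{\gamma^4d}\right)$$

*is necessary for a smooth loss with $f''(0)>0$, under any stopping rule in $(0,cn]$. When $k\ge C\Lambda s$, it is necessary for a convex loss at any fixed time.*

*For $k\le cs^2$, this order of samples suffices for the first step. In the same range, the optimal order $\eta^{-2}+k/(\gamma^4d)$ suffices for mirrored IPO.*

*Proof.* Take $\delta$ to be a small constant. Theorem 3.1 and (2) give $k-\log8\le C\gamma^4d(\eta^2N+1)$, with an extra term $C\Lambda s$ in the convex case. The assumption on $k$ absorbs this term, and Theorem 3.3 gives $\eta^2N\ge c$. This proves necessity. Sufficiency follows from (2) and Theorems 3.1(iii) and 3.2(ii). ∎

**Theoretical insight.** Suppose $\cos\phi\le1/5$. Then alignment $\sin\phi-0.03$ gives

$$\mathcal R\le\exp\left(-\frac{d\gamma^2}{5(2+\gamma)}\right),$$

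which is Im and Li's risk level. Under our standing assumption, this exponent exceeds $C\Lambda s$.

**Key takeaways.** The number of samples needed to reach that level is as follows.

| Method | Samples |
|---|---|
| Any convex loss, best fixed stopping time | $\Theta(\gamma^{-2}\eta^{-2})$ |
| Any smooth loss with $f''(0)>0$, best stopping in $(0,cn]$ | $\Theta(\gamma^{-2}\eta^{-2})$ |
| Any smooth loss with $f''(0)<0$ | $O(\gamma^{-2}\log^2(2/\eta)+\eta^{-2})$ |
| Mirrored IPO, and the best possible learner | $\Theta(\gamma^{-2}+\eta^{-2})$ |

**Remarks.** The gap can be quadratic. At $\gamma=\eta=d^{-1/4}$, DPO, IPO and SLiC need order $d$ samples, while order $\sqrt d$ suffices.

Theorem 3.1(ii) holds simultaneously at any $J$ prescribed checkpoints if $\delta$ is replaced by $\delta/J$ in $A$. The other exceptional events in its proof do not depend on $t$.

## 4 Connecting Theory to Practice

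We now apply the theorems to objectives proposed for noisy preferences.

**Noise-corrected losses.** The DPO loss $f_0(r)=-\log\sigma(r)$ satisfies $f_0(-r)=f_0(r)+r$. Hence cDPO (Mitchell, 2023) and rDPO (Chowdhury et al., 2024) are positive multiples of $f_0$ plus a linear term. With any fixed correction parameter below $1/2$, they obey the product law.

**Dr. DPO.** Im and Li suggest Dr. DPO (Wu et al., 2025) for weakly concentrated data. Its objective is

$$-\beta'\log\operatorname{avg}\sigma(v_i\cdot w)^{p},\qquad p=1/\beta'.$$

Its gradient is a positive multiple of the GPO gradient for $f\propto-\sigma^p$, which is the generalized cross-entropy form of Zhang and Sabuncu (2018). The two flows therefore trace the same path. After normalization,

$$\psi(r)=2^{p+1}\sigma(r)^p\sigma(-r),\qquad f''(0)=\frac{1-p}2.$$

For $\beta'<1$, Theorem 3.2(i) gives the sum law. In particular, a bounded decreasing loss can attain it. For $\beta'>1$, Theorem 3.1(i) gives the product law on its horizon.

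The recommended default $\beta'=1$ has zero curvature. The next result covers it.

**Proposition 4.1.** *Let $f$ be smooth with $\psi>0$, and suppose that $\psi(r)\le\psi(r')$ whenever $r\ge|r'|$. Take $\phi=\pi/2$ and mislabeled data. Fix $N$, $\gamma$, $t>0$, and a nonempty set of fewer than $N/2$ flipped labels. As $d\to\infty$,*

$$a(w_t)\le a(b)+o_{\mathbb P}(1).$$

For $p\le1$, the function $\psi$ above decreases on $[0,\infty)$, and $\psi(-r)/\psi(r)=e^{(1-p)r}\ge1$ there. The proposition therefore applies to every $\beta'\ge1$.

## 5 Related Works

**Robustness of preference optimization.** The data model and both noise models are due to Im and Li (2026). Our proofs do not use their results. Chowdhury et al. (2024) and Wu et al. (2025) give upper bounds for particular robust objectives. We compare entire classes of losses through matching upper and lower bounds.

**Convex losses under label noise.** Long and Servedio (2010) construct distributions on which random flips defeat convex potentials. Diakonikolas et al. (2020) separate convex and nonconvex objectives under adversarial noise. Those obstructions persist with unlimited data, whereas ours concerns sample size on a benign distribution. The first step is the unhinged classifier of van Rooyen et al. (2015).

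For mixtures with a constant noise rate, Chatterji and Long (2021) and Frei, Chatterji and Bartlett (2022) obtain the analogue of the scale $1/(\gamma^4d)$. Buna et al. (2026) establish minimax optimality of early-stopped gradient descent for Gaussian mixture classification. Our two laws also agree in order when $\eta$ is fixed. They separate as $\eta$ and $\gamma$ become small together.

**Using cluster structure.** Clustering first and then using labels to name the clusters is a classical idea (Castelli and Cover, 1996; Ţifrea et al., 2023). An additive rate for such a two-stage method is to be expected from spectral clustering theory (Abbe et al., 2022), and Theorem 3.3 uses standard testing and Fano arguments.

Self-training (Frei, Zou, Chen and Gu, 2022) and small-loss selection (Han et al., 2018) also reinforce a model's own predictions. Negative ridge penalties (Kobak et al., 2020) are a related case in which reversing the usual shrinkage helps. Our comparison with a flow that omits the signal coordinates is a dynamic version of the leave-one-predictor-out method of El Karoui et al. (2013).

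To our knowledge, the lower bound along all convex trajectories and the curvature criterion are new.

## 6 Conclusion

In the von Mises–Fisher model, the multiplicative cost of noise and weak concentration comes from the loss. Convex losses cannot train it away. Negative curvature at zero margin lets ordinary gradient flow use the geometry of the embeddings, and the two costs then add.

**Limitations and future work.** We treat last-layer gradient flow with single-token responses, do not optimize constants, and report no experiments. Mirrored IPO has diverging weights, so only its direction is meaningful.

The angle assumption matters. For $\phi<\pi/4$, the leading eigenvector of the second-moment matrix is the common mean direction. The raw Llama embeddings reported by Im and Li have small angles and are not covered.

We do not classify all nonconvex losses with $f''(0)=0$, or the long-time behavior of general nonconvex losses.

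## A Concentration of the Preference Data

Write $\|h\|_N=(\operatorname{avg}h_i^2)^{1/2}$ for $h\in\mathbb R^N$, and $\|\cdot\|$ for the operator norm. Put $\iota=10^{-3}$.

**Lemma A.1 (von Mises–Fisher estimates).** *We have $\gamma/(2+\gamma)\le m\le\gamma/2$. Every centered unit projection of an embedding is sub-Gaussian with variance proxy $1/d$, and (2) holds.*

*Proof.* Let $Z(r)$ be the mean of $e^{rx\cdot e_1}$ under the uniform law on the sphere. Then $m_d=(\log Z)'=I_{d/2}/I_{d/2-1}$ and $m=m_d(\kappa)$. We use the Bessel-ratio relations (Amos, 1974)

$$\frac1{m_d}=\frac dr+m_{d+2},\qquad 0<m_{d+2}\le m_d<1,\qquad m_d'=1-m_d^2-\frac{d-1}r\,m_d.$$

They give $r/(d+r)\le m_d(r)\le r/d$, which bounds $m$. They also give $m_d'\le m_d/r\le1/d$. The Hessian of $\xi\mapsto\log Z(|\xi|)$ has eigenvalues $m_d'$ and $m_d/r$, so the sub-Gaussian claim follows.

Now let $x$ have mean direction $\mu$, let $|w|=1$, and put $a=\mu\cdot w$ and $p=\mathbb P(w\cdot x\le0)$. Integrating the bounds on $m_d$ shows that

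$$J:=\log\frac{Z(\kappa)}{Z(\kappa\sqrt{1-a^2})}\in\left[\frac{s^2a^2}{4(2+\gamma)},\ \frac{s^2a^2}8\right].$$

If $a\ge0$, then $p\le\mathbb E e^{-\kappa a\,w\cdot x}=e^{-J}$.

For the lower bound, consider the law with natural parameter $\kappa(\mu-aw)$. Under it $w\cdot x$ is symmetric, so its relative entropy with respect to the law of $x$ equals $J$. Data processing gives $J\ge\frac12\log\frac1{4p}$. Applying both bounds to the two clusters proves (2). ∎

Let $P$ be the projection onto $E=\operatorname{span}(e_1,e_2)$, and write

$$v_i=z_iq_i+u_i,\qquad z_i=\tilde y_iy_i,\quad q_i=y_iPx_i,\quad u_i\in E^\perp.$$

Given $(q_i,z_i)$, the vector $u_i$ is uniform on the sphere of radius $\sqrt{1-|q_i|^2}$ in $E^\perp$. So, conditionally on $\mathcal F=\sigma(q_i,u_i:i\le N)$, the signs $z_i$ are independent. Their means are $\eta_i=\eta$ for mislabeled data and $\eta_i=\tanh(\kappa\sin\phi\,q_i\cdot e_1/\omega)$ for uncertain data.

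Let $U$ have rows $u_i$, and put

$$\bar u=\operatorname{avg}u_i,\qquad \bar q_i=\mathbb Eq_i=m(\sin\phi\,e_1+y_i\cos\phi\,e_2).$$

**Lemma A.2 (Good event).** *The following hold on an $\mathcal F$-measurable event of probability at least $1-C/n$.*

1. $\max_i|q_i-\bar q_i|\le\iota m$, $\ \operatorname{avg}|q_i-\bar q_i|^2\le C/d$, *and* $\max_i|\eta_i-\eta|\le2\iota\eta$.
2. $\|UU^\top-\operatorname{diag}(|u_i|^2)\|\le C(\sqrt{N/d}+N/d)$. *In particular,* $\|U\|^2\le CN/n$.
3. $\frac12\le N|\bar u|^2\le2$ *and* $\max_i|u_i\cdot\bar u|\le C\sqrt{\log N/(Nn)}$.

*Proof.* Lemma A.1 and a union bound give $\max_i|q_i-\bar q_i|\le C\sqrt{\log N/d}\le\iota m$. Chebyshev's inequality bounds the average. The bound on $\eta_i$ follows from concavity of $\tanh$ on $[0,\infty)$.

Suppose $\Theta$ has $N$ independent rows, uniform on the unit sphere of $\mathbb R^{d-2}$. Then $\|\Theta\Theta^\top-I\|\le C(\sqrt{N/d}+N/d)$ with probability at least $1-2e^{-cN}$ (Vershynin, 2012, Theorems 5.39 and 5.58). Scaling the rows gives item 2.

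For item 3, condition on the $q_i$. Item 1 gives $0.74\le|u_i|^2\le1$. The off-diagonal part of $N|\bar u|^2$ is centered, with variance at most $2/(d-2)$. Given $u_i$, the sum $\sum_{j\ne i}u_i\cdot u_j$ is sub-Gaussian with variance proxy $CN/d$. Chebyshev's inequality and a union bound finish the proof. ∎

We work on this event from now on. With $M(x)=m\max_\pm|\mu_\pm\cdot x|$, it gives, for every $x\in\mathbb R^d$,

$$v_i\cdot x=z_i\bar q_i\cdot x+\nu_i(x),\qquad \max_i|\bar q_i\cdot x|=M(x),\qquad \|\nu(x)\|_N\le\frac{C|x|}{\sqrt n}. \tag{3}$$

We will also use the following observation. For $w\neq0$ and nonzero $\bar w\in E^\perp$,

$$|w-\bar w|\le\zeta|\bar w|\quad\Longrightarrow\quad|a(w)|\le2\zeta. \tag{4}$$

Indeed, $|Pw|/|w|\le\zeta/(1-\zeta)$ when $\zeta\le1/2$, and the claim is trivial otherwise.

**Lemma A.3 (Label forcing).** *Let $h(t)\in\mathbb R^N$ be $\mathcal F$-measurable and let $T$ be fixed. Each of the following holds with conditional probability at least $1-\delta$:*

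$$\int_0^T|\operatorname{avg}h_i(t)z_iq_i|\,dt\le\frac{CA}{\sqrt N}\int_0^T\|h(t)\|_N\,dt, \tag{5}$$

$$|Pb-\eta m\sin\phi\,e_1|\le4\iota\eta m+Cm\sqrt{\log(2/\delta)/N}. \tag{6}$$

*Proof.* At each time, the conditional mean of $\operatorname{avg}h_iz_iq_i$ has norm at most $C\eta\gamma\|h\|_N$. By Hoeffding's inequality in two coordinates, the length of its centered part has sub-Gaussian norm at most $C\gamma\|h\|_N/\sqrt N$. The triangle inequality for this norm, applied to the time integral, gives (5).

For (6), take $h_i=1$ and use Lemma A.2(1) together with $\operatorname{avg}\bar q_i=m\sin\phi\,e_1$. ∎

We also assume (6) from now on. It implies $|Pb|\le CA/\sqrt N$, and hence $|b|\le C/\sqrt N$ when $A\le1$.

**Proof of Theorem 3.1(iii).** The error in (6) is at most $5\iota\eta m$, and $b=Pb+\bar u$. Thus $\pm\mu_\pm\cdot b\ge0.7\eta m$ and $|b|\le2\eta m+\sqrt{2/N}$, which proves the first claim. If $\gamma^2\eta^2N\ge C$, then $|b/(\eta m)-\sin\phi\,e_1|\le0.01$, which proves the second. ∎

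## B Proofs for Smooth Losses

Let $w^\circ_t\in E^\perp$ solve (1) with $u_i$ in place of $v_i$. This *reference flow* is $\mathcal F$-measurable. Put $r_i=v_i\cdot w_t$, $r_i^\circ=u_i\cdot w_t^\circ$ and $\Delta=w-w^\circ$. Then

$$\dot\Delta=g(t)+\operatorname{avg}H_iv_iv_i^\top\Delta,\qquad g(t)=\operatorname{avg}\psi(r_i^\circ)z_iq_i, \tag{7}$$

where $H_i$ is the mean of $\psi'$ between $r_i^\circ$ and $r_i$.

Set $\lambda=|f''(0)|>0$ and $D=\sup|f''|$. Choose $\theta\in(0,1)$ so that

$$\sup_{|r|\le\sqrt\theta}|\psi'(r)-\psi'(0)|+4D\theta\le\iota\lambda.$$

By Chebyshev's inequality,

$$\|r\|_N,\|r^\circ\|_N\le\theta\quad\Longrightarrow\quad\operatorname{avg}|H_i-\psi'(0)|\le\iota\lambda. \tag{8}$$

The same conclusion holds if $H_i$ is any weighted mean of $\psi'$ between $0$ and $r_i$.

**Lemma B.1 (Reference flow).** *Let $T\le cn$. With high probability, for all $t\le T$,*

$$\tfrac12t|\bar u|\le|w_t^\circ|\le2t|\bar u|,\qquad |g(t)-Pb|\le\frac{CA}{\sqrt N}\cdot\frac T{\sqrt{Nn}}.$$

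*Proof.* We have $|\dot w^\circ-\bar u|\le D\|U\|^2|w^\circ|/N\le C|w^\circ|/n$. For small $c$, Grönwall's inequality gives $|\dot w^\circ-\bar u|\le|\bar u|/2$ on $[0,T]$. This proves the first claim.

Next, $g(0)=Pb$ and $\dot g=\operatorname{avg}h_iz_iq_i$, where $h_i=\psi'(r_i^\circ)\,u_i\cdot\dot w^\circ$. Since $\|h\|_N\le C/\sqrt{Nn}$, (5) proves the second claim. ∎

**Proof of Theorem 3.1(i).** We may assume $A\le1$. Here $\psi'(0)=-\lambda$. Since $\operatorname{avg}(\bar q_i\cdot x)^2\ge M(x)^2/2$, the conclusion of (8) and the decomposition (3) imply

$$\begin{aligned}\operatorname{avg}H_i(v_i\cdot x)^2&\le-(\tfrac12-\iota)\lambda M(x)^2+2DM(x)\|\nu(x)\|_N+D\|\nu(x)\|_N^2\\&\le-\tfrac\lambda4M(x)^2+C|x|^2/n.\end{aligned}\tag{9}$$

We first show that the margins stay small. Consider an initial part of $[0,cn]$ on which $\|r\|_N\le\theta$. Writing $\psi(r_i)=1+H_ir_i$ and applying (9) gives $\frac d{dt}|w|\le|b|+C|w|/n$. Hence $|w_t|\le Ct/\sqrt N$.

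Taylor's formula gives

$$0\ge\mathcal L(w_t)-\mathcal L(0)=-b\cdot w_t-\tfrac12\operatorname{avg}\tilde H_ir_i^2,$$

where $\tilde H_i$ is a weighted mean of $\psi'$ between $0$ and $r_i$. By (9), $M(w_t)^2\le C(t/N+t^2/(Nn))$. By (3), $\|r\|_N\le C\sqrt c$, with $C$ independent of $c\le1$.

Choose $c$ so that this bound is below $\theta/2$. By continuity, $\|r\|_N\le\theta$ throughout $[0,cn]$. After decreasing $c$ if necessary, Lemma B.1 also gives $\|r^\circ\|_N\le\theta$ and $|g|\le CA/\sqrt N$ there.

Now (7) and (9) give $\frac d{dt}|\Delta|\le CA/\sqrt N+C|\Delta|/n$. Thus $|\Delta_t|\le CAt/\sqrt N\le CA|w_t^\circ|$, and (4) finishes the proof. ∎

**Proof of Theorem 3.2(i).** Here $\psi'(0)=\lambda$. Put

$$\chi=\lambda m^2,\qquad T=\frac2\chi\log\left(1+\frac\lambda\eta\right)\le C\gamma^{-2}\log(2/\eta).$$

The hypotheses give $\log(2/\eta)\le\log N$ and $A/\sqrt N\le2\gamma\eta$. By enlarging their constants, we can make $T/n$, $\gamma T/\sqrt N$ and $1/(\gamma\sqrt n)$ as small as we wish. Lemma B.1 and (6) then give, for $t\le T$,

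$$|w_t^\circ|\le\iota\theta/\gamma,\qquad |g(t)-\eta m\sin\phi\,e_1|\le0.01\,\eta m.$$

Let $t_*\in(0,\infty]$ be the first time at which $|w_t|=\theta/\gamma$, and consider $t\le\min(t_*,T)$. By (3), both $\|r\|_N$ and $\|r^\circ\|_N$ are at most $\theta$. By (3) and (8),

$$\left\|\operatorname{avg}H_iv_iv_i^\top-\chi\left(\sin^2\phi\,e_1e_1^\top+\cos^2\phi\,e_2e_2^\top\right)\right\|\le\iota\chi+C\left(\frac m{\sqrt n}+\frac1n\right)\le2\iota\chi.$$

Let $\alpha=\Delta\cdot e_1$ and $\xi=|\Delta-\alpha e_1|$. Equation (7) yields

$$\begin{aligned}\dot\alpha&\ge0.85\,\eta m+\chi(\alpha\sin^2\phi-2\iota|\Delta|),\\ \dot\xi&\le0.01\,\eta m+\chi(\xi\cos^2\phi+2\iota|\Delta|)\qquad\text{where }\xi>0.\end{aligned}$$

Since $\Delta_t=tg(0)+o(t)$, we have $\xi<\alpha/20$ for small $t>0$. While this inequality holds, $\dot\alpha\ge(\eta m+\chi\alpha)/2>0$.

At a first positive time with $\xi=\alpha/20$, the bound $\sin^2\phi-\cos^2\phi\ge1/2$ would give

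$$\dot\alpha/20-\dot\xi\ge0.03\,\eta m+\chi\alpha\left(\tfrac1{40}-3\iota\right)>0,$$

which is impossible. Therefore $\xi<\alpha/20$ throughout, and

$$\alpha(t)\ge\frac{\eta m}\chi\left(e^{\chi t/2}-1\right).$$

At $t=T$ the right side equals $1/m>\theta/\gamma$. Since $|w_t|\ge w_t\cdot e_1=\alpha(t)$, we conclude that $t_*<T$.

At time $t_*$, we have $w\cdot e_1>0$, and the component of $w$ orthogonal to $e_1$ has norm at most $\xi+|w^\circ|\le0.051|w|$. Hence

$$a(w_{t_*})\ge0.998\sin\phi-0.051\cos\phi\ge\sin\phi-0.03.\qquad∎$$

## C Proof for Convex Losses

The subgradient flow of a finite convex function $F$ has nonincreasing speed. For almost every $t$ it satisfies

$$\frac d{dt}F(w_t)=-|\dot w_t|^2,\qquad \frac d{dt}\frac{|w_t-x|^2}2\le F(x)-F(w_t)$$

for all $x$ (Brezis, 1973).

**Lemma C.1 (Convex dynamics).** *Such a flow started at $0$ satisfies*

$$F(w_t)\le F(x)+\frac{|x|^2}{2t},\qquad t|\dot w_t|\le|w_t|,\qquad |w_{t'}|\le2|w_t|\quad(t'\le t). \tag{10}$$

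*Moreover, let $\bar w_t\in E^\perp$ be absolutely continuous with $\bar w_0=0$, and let $\bar\psi_i(t)\in-\partial f(u_i\cdot\bar w_t)$ be measurable. Then the flow (1) satisfies*

$$|w_t-\bar w_t|\le\int_0^t|\operatorname{avg}\bar\psi_iv_i-\dot{\bar w}|. \tag{11}$$

*Proof.* The derivative of $\frac12|w_t-x|^2+t(F(w_t)-F(x))$ is at most $-t|\dot w_t|^2$. Integrating gives the first inequality in (10). Taking $x$ to be the endpoint and using that the speed is nonincreasing gives the second. The distance $|w_{t'}-w_t|$ is nonincreasing in $t'\in[0,t]$, which gives the third.

Since $v_i\cdot\bar w=u_i\cdot\bar w$, we have $\operatorname{avg}\bar\psi_iv_i\in-\partial\mathcal L(\bar w)$. Monotonicity of $\partial\mathcal L$ then bounds $\frac d{dt}|w-\bar w|$ by the integrand in (11). ∎

**Proof of Theorem 3.1(ii).** We may assume that $A$ is below a small constant. If $f$ is affine, then $w_t=tb$ and (6) suffices.

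Suppose next that $\eta>1/3$. Then $\gamma\sqrt N\le3A$, so $N/d$ is small and $UU^\top\succeq I/2$. Writing $w_t=\sum_i\alpha_iv_i$, we get $|Pw_t|\le C\gamma\sqrt N|\alpha|\le CA|w_t|$, as required.

We may therefore assume that $f$ is not affine and $\eta\le1/3$. By Hoeffding's inequality, each of the four values of $(y_i,z_i)$ then occurs at least $N/8$ times with high probability.

Let $w^\circ$ again be the reference flow, with $\dot w^\circ=\operatorname{avg}\psi_i^\circ u_i$ for an $\mathcal F$-measurable choice of $\psi_i^\circ\in-\partial f(u_i\cdot w^\circ)$. By (5) and (11), at any fixed time $T$, with high probability,

$$|w_T-w_T^\circ|\le\frac{CA}{\sqrt N}\int_0^T\|\psi^\circ\|_N. \tag{12}$$

We use this at no more than two times.

*Step 1: the scale of the loss.* Put

$$Q(r)=f(r)-f(0)+r\ge0,\qquad \rho=c_0\sqrt{n/N},\qquad \ell=\sup\{r>0:\max_\pm Q(\pm r)\le\rho r\}.$$

The ratio $Q(r)/|r|$ is nondecreasing in $|r|$ on each half-line. It tends to $0$ at $0$ and is not identically zero. So for small $c_0$ we have $0<\ell\le C$, and:

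- $Q(r)\le\rho|r|$ for $|r|\le\ell$;
- for some sign $\varsigma$, $Q(\varsigma r)\ge\rho r$ for all $r\ge\ell$.

If $f$ is smooth with $f''(0)>0$, then $Q(r)\le Cr^2$ everywhere and $Q(r)\ge cr^2$ near $0$. In that case $\ell\le C\rho$.

*Step 2: early times.* Let $t_1=c_1\ell\sqrt{Nn}/\Lambda$. For small $c_0,c_1$ and $T\le t_1$, we claim that

$$\operatorname{avg}Q(Tu_i\cdot\bar u)\le T|\bar u|^2/4.$$

In the smooth case with $f''(0)>0$, the left side is at most $CT^2|\bar u|^2/n$, and $t_1\le Cc_1n$. In the other case, Lemma A.2(3) puts all arguments in $[-\ell,\ell]$. The left side is then at most $\rho T\|U\bar u\|_N\le Cc_0T|\bar u|/\sqrt N$. This proves the claim.

Apply (10) to $F(w)=-\bar u\cdot w+\operatorname{avg}Q(u_i\cdot w)$ with $x=T\bar u$. This gives $-\bar u\cdot w_T^\circ\le F(w_T^\circ)\le-T|\bar u|^2/4$, so

$$|w_T^\circ|\ge T|\bar u|/4. \tag{13}$$

The speed of $w^\circ$ is at most $|\bar u|$. Hence $\|Uw^\circ\|_N\le C\ell$ and $\|\psi^\circ\|_N\le C$ on $[0,t_1]$.

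Taking $T=\min(t,t_1)$ in (12) now gives $|w_T-w_T^\circ|\le CA|w_T^\circ|$. If $t\le t_1$, then (4) finishes the proof. Assume from now on that $t>t_1$. Since $A$ is small, (10) and (13) give

$$|w_t|\ge\tfrac12|w_{t_1}|\ge c\ell\sqrt n/\Lambda. \tag{14}$$

*Step 3: late times.* The inequality $\mathcal L(w_t)\le\mathcal L(0)$ says that

$$\operatorname{avg}Q(v_i\cdot w_t)\le b\cdot w_t\le C|w_t|/\sqrt N.$$

Write $M=M(w_t)$, and suppose that $M\ge2\ell$ and $M\ge8\|\nu(w_t)\|_N$. At least $N/8$ indices satisfy $\varsigma z_i\bar q_i\cdot w_t=M$. At most $N/16$ indices have $|\nu_i(w_t)|>M/2$. The left side is therefore at least $\rho M/32$, and $M\le C|w_t|/\sqrt n$.

So in all cases $M\le2\ell+C|w_t|/\sqrt n$. With (14), this gives

$$|a(w_t)|\le\frac M{m|w_t|}\le\frac{C\Lambda}{\gamma\sqrt n}. \tag{15}$$

Fix a small constant $c_2$. Since $\Lambda\le s$, (15) proves both asserted bounds when $N\ge c_2d$.

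*Step 4: the case $N<c_2d$.* The matrix $G=UU^\top$ satisfies

$$\|G-I\|\le C\sqrt{N/d}+\max_i|q_i|^2\le1/2.$$

Let $\vartheta$ solve the scalar flow $N\dot\vartheta\in-\partial f(\vartheta)$ with $\vartheta_0=0$. It is nondecreasing and is positive for $t>0$.

Take $\bar w=\vartheta U^\top G^{-1}\mathbf 1$. Every margin of $\bar w$ equals $\vartheta$, so we may choose $\bar\psi_i=N\dot\vartheta$. The integrand in (11) is then

$$\dot\vartheta\,\left|NPb+U^\top(I-G^{-1})\mathbf 1\right|\le C\dot\vartheta\sqrt N\left(A+\sqrt{N/d}\right),$$

where we used $\max_i|q_i|^2\le\gamma\le CA$. Since $|\bar w_t|\ge\vartheta_t\sqrt{2N/3}$, (4) gives $|a(w_t)|\le C(A+\sqrt{N/d})$. Combining this with (15) proves the first bound, because

$$\min\left\{\sqrt{N/d},\ \frac\Lambda{\gamma\sqrt N}\right\}\le\sqrt{\Lambda/s}.$$

For the second bound, $G\succeq I/2$ gives $\|\psi^\circ\|_N\le\sqrt{2N}\,|\dot w^\circ|$. By (10) and (13),

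$$\int_0^t|\dot w^\circ|\le t_1|\bar u|+\int_{t_1}^t\frac{|w^\circ_{t'}|}{t'}\,dt'\le\left(8+2\log\frac t{t_1}\right)|w_t^\circ|.$$

Here $\rho=c_0$, so $\ell$ is a positive constant and $t_1\ge c$. Equations (12) and (4) give $|a(w_t)|\le CA\log(2+t)$. ∎

## D Proofs of the Optimal Rate

**Proof of Theorem 3.2(ii).** Let $X$ have rows $x_i$, and put $K=XX^\top$. By Lemma A.2 and the hypotheses,

$$\begin{aligned}\left\|K-I-m^2(\sin^2\phi\,yy^\top+\cos^2\phi\,\mathbf 1\mathbf 1^\top)\right\|&\le(2\iota+\iota^2)Nm^2+2m^2+C\left(\sqrt{N/d}+N/d\right)\\&\le3\iota Nm^2.\end{aligned}$$

The vectors $y$ and $\mathbf 1$ are orthogonal. Let $\lambda_1,\lambda_2$ be the top eigenvalues of $K$. By the Weyl and Davis–Kahan inequalities, a leading unit eigenvector $\xi$ can be chosen so that

$$\lambda_1\le1+Nm^2(\sin^2\phi+0.003),\qquad \lambda_1-\lambda_2\ge Nm^2/4,\qquad |\xi-y/\sqrt N|\le0.01.$$

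These properties and Lemma A.2(1) depend only on $X$. Condition on any $X$ that has them. The signs $z_i$ are independent with means $\eta_i$, so $\xi\cdot\tilde y$ has mean at least $0.98\,\eta\sqrt N$. By Hoeffding's inequality, $\xi\cdot\tilde y\ge\eta\sqrt N/2$ with probability at least $1-\delta$.

Since $\psi(r)=1+2r$, the flow is $w_t=X^\top\alpha_t/N$ with $\dot\alpha=\tilde y+2K\alpha/N$. Therefore

$$\alpha_t=h(K)\tilde y,\qquad h(\lambda)=\int_0^te^{2\lambda t'/N}\,dt'.$$

For $\lambda\ge0$, the probability density on $[0,t]$ proportional to $e^{2\lambda t'/N}$ has mean at least $t/2$. Jensen's inequality then gives

$$h(\lambda)/h(\lambda_1)\le e^{-t(\lambda_1-\lambda)/N}\le e^{-tm^2/4}\qquad(0\le\lambda\le\lambda_2).$$

Thus $\alpha_t/h(\lambda_1)$ equals $(\xi\cdot\tilde y)\xi$ plus a vector of norm at most $\sqrt Ne^{-tm^2/4}$. For $t\ge C\gamma^{-2}\log(2/\eta)$, the unit vector $\hat\alpha=\alpha_t/|\alpha_t|$ is within $0.02$ of $y/\sqrt N$.

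Lemma A.2(1) now gives $\pm\mu_\pm\cdot X^\top\hat\alpha\ge\sqrt Nm(\sin^2\phi-0.022)$. Also $|X^\top\hat\alpha|^2\le\lambda_1$. Hence

$$a(w_t)\ge\frac{\sin^2\phi-0.022}{\sqrt{\sin^2\phi+0.003+1/(Nm^2)}}.$$

This is at least $c\min\{1,\gamma\sqrt N\}$. It is at least $\sin\phi-0.03$ when $Nm^2\ge1000$. ∎

**Proof of Theorem 3.3.** We prove the two terms separately.

*The cost of the sign.* Replacing $e_1$ by $-e_1$ keeps the two clusters and reverses their labels. The risks of a classifier in the two models sum to $1$. A learner reaching exponent $k\ge C$ therefore forces the two data laws to have total variation distance at least $1/2$.

Concavity of $\tanh$ gives $|\eta_i|\le\eta\max\{1,|q_i\cdot e_1|/(m\sin\phi)\}$. By Lemma A.1, $\mathbb E\eta_i^2\le C\eta^2$. Even if the geometric cluster of each sample is revealed, the Hellinger affinity of the two laws is

$$\prod_i\mathbb E\sqrt{1-\eta_i^2}\ge1-CN\eta^2.$$

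The squared total variation distance is thus at most $2CN\eta^2$, so $N\eta^2\ge c$.

*The cost of the direction.* Draw $(e_1,e_2)$ uniformly among orthonormal pairs. Comparison with uniform embeddings and fair labels bounds its mutual information with the data by $N(\kappa m+\log2)\le Ns^2$.

Fix a classifier. Let $B_\pm$ be the set of mean directions under which it outputs $\pm1$ with probability at least $1-2e^{-k}$. For $\mu\in B_+$ and $\mu'\in B_-$, data processing gives

$$\frac k2\le\mathrm{KL}\big(\mathrm{vMF}(\mu,\kappa)\,\|\,\mathrm{vMF}(\mu',\kappa)\big)=\frac{\kappa m}2|\mu-\mu'|^2\le\frac{s^2}8|\mu-\mu'|^2.$$

The two sets are therefore at distance at least $2\sqrt k/s$. By concentration on the sphere, one of them has uniform measure at most $2e^{-ck/\gamma^2}$.

Risk at most $e^{-k}$ requires $\mu_+\in B_+$ and $\mu_-\in B_-$. So every fixed classifier succeeds with prior probability at most $2e^{-ck/\gamma^2}$. Fano's inequality gives

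$$Ns^2\ge\tfrac34\left(ck/\gamma^2-\log2\right)-\log2.$$

For $k\ge C$, this yields $N\ge ck/(\gamma^4d)$. ∎

## E Proof of Proposition 4.1

It suffices to argue along subsequences on which $m$ converges, and we write $m$ for the limit. In probability, $q_i\to me_1$ and $u_i\cdot u_j\to(1-m^2)\mathbf 1\{i=j\}$.

Write $w_t=\sum_i\alpha_iv_i$ with $\dot\alpha_i=\psi(v_i\cdot w_t)/N$ and $\alpha_i(0)=0$. Because $\psi$ is Lipschitz, these coefficients depend continuously on the Gram matrix at each fixed time. We may therefore work with the limiting Gram matrix.

Put $\bar z=\operatorname{avg}z_i\in(0,1)$ and $\Gamma=Nm^2/(1-m^2)$. By uniqueness, samples with the same $z_i$ have the same coefficient, so we can write $(1-m^2)\alpha_i=\rho+z_ih$. The margins are $\rho+z_iS$, where

$$S=h+\Gamma(\bar z\rho+h).$$

After rescaling time, the dynamics are

$$\dot\rho\pm\dot h=\psi(\rho\pm S),\qquad \rho(0)=h(0)=0.$$

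Since $\psi>0$, the function $\rho$ is strictly increasing. Whenever $S=0$, we have $\dot h=0$ and $\dot S=\Gamma\bar z\dot\rho>0$. Thus $S\ge0$ at all times.

It follows that $\rho+S\ge|\rho-S|$. The hypothesis on $\psi$ gives $\dot h\le0$, and so $h\le0$. Consequently

$$\xi:=\bar z+\frac h\rho=\frac{S-h}{\Gamma\rho}\in[0,\bar z].$$

In the limit, $w_t\cdot e_1=\Gamma\rho\xi/m$, and the squared norm of the orthogonal component is $\Gamma\rho^2(\xi^2+1-\bar z^2)/m^2$. The limiting alignment $a$ therefore satisfies

$$\frac a{\sqrt{1-a^2}}=\frac{\sqrt\Gamma\,\xi}{\sqrt{\xi^2+1-\bar z^2}}.$$

The right side increases with $\xi$. Its largest value on $[0,\bar z]$ occurs at $\xi=\bar z$, which corresponds to equal coefficients, that is, to the first step $b$. ∎
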